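# A Fixed-Parameter Dichotomy for Generic Set Preferences over Counting Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A generic set preference is written once, in terms of how many selected items have various properties, and is then applied to whatever items are available. We ask which families of counts allow an optimal subset to be found in time whose exponent does not grow with the family. We describe a family by an integer matrix, and define its *basic width* as the largest rank-width of a submatrix with linearly independent columns. For acyclic TCP-nets and additive value functions, we show that subset selection is fixed-parameter tractable in the size of the matrix whenever basic width is bounded. Conversely, it is W[1]-hard on every recursively enumerable class of matrices with bounded entries and unbounded basic width. Assuming FPT ≠ W[1], this classifies all recursively enumerable classes with bounded entries, including those given by counts of propositional formulas. We obtain a corresponding classification for GAI value functions.

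## 1. Introduction

Many selection tasks call for a good set of items: a committee, a festival program, the front page of a newspaper. Binshtok, Brafman, Domshlak, and Shimony (2009) proposed a two-tiered way of stating preferences over such sets. The user first names some counts, such as the number of sports articles, and then states preferences over properties of these counts. The specification is *generic*, in that it mentions no particular item. The authors proved that optimization is NP-hard in general, and identified two tractable cases.

In the intended applications, the counts are chosen offline and are few, while the pool of items is large. With $m$ counts and $n$ items, recording the counts reached during search, as their NoGood scheme does, involves $n^{O(m)}$ records. The natural question is when the exponent can be made independent of $m$.

For an example, suppose that an editor counts the articles on each topic and the articles from each region. Every topic overlaps every region, so the usual width measures are unbounded. Nevertheless, the exponent is constant (Gutin, Kim, Soleimanfallah, Szeider, & Yeo, 2012). If the editor also counts the articles by each author, the problem becomes W[1]-hard. Genericity is what makes the first case easy. The pool places an upper bound on the number of articles of each kind, but it can impose nothing more complicated.

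In this paper we locate the boundary between these two behaviors. We show that only linearly independent kinds of items matter, and we measure their interaction by a parameter called basic width. For recursively enumerable classes with bounded coefficients, and assuming FPT ≠ W[1], the problem is fixed-parameter tractable exactly when basic width is bounded. We require no closure property of the class, and no bound on the number of attributes or the size of formulas.

Most of the work lies in the hardness proof. Since a reduction cannot place arbitrary constraints on the variables, a large grid in the structure does not by itself imply hardness. We prove a structure theorem showing that linear independence makes up for the missing constraints.

## 2. Specifying Set Preferences

### 2.1 From Item Properties to Templates

Items are grouped into *types*, such as combinations of attribute values. A *template* is an integer matrix $A$ with row set $R$ and column set $C$. Its columns are the possible types, and its rows $a_r$ are called *terms*. On a subset with $x_c$ items of each type $c$, the term $a_r$ has value $a_rx$.

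The number $|\varphi|$ of items satisfying a formula $\varphi$ is a term with entries $0$ and $1$. A comparison of $|\varphi|$ with $|\varphi'|$ uses a term with entries $0,\pm1$. We let $\Delta\ge1$ bound the absolute values of the entries, and write $A_J$ for the submatrix with all rows and with column set $J$.

A *set property* is either a term or a Boolean test $\langle a_r\ \mathrm{REL}\ v\rangle$, where REL is an equality or inequality and $v$ is an integer. Any number of properties may use the same term. The pool is an explicit list of $n$ items, of which $u_c$ have type $c$. Thus the available choices are the integer vectors $0\le x\le u$. The number $x_c$ is not itself a term unless the template contains the corresponding unit row.

### 2.2 Preferences over Set Properties

A TCP-net consists of conditional value preferences and relative importance statements (Brafman, Domshlak, & Shimony, 2006). We consider *acyclic* nets: the properties can be ordered so that the conditions of each statement precede the property it improves, and more important properties precede less important ones. One assignment to the properties dominates another if it is reached from it by a chain of improvements licensed by the statements. A subset is *optimal* if no subset of the pool has a dominating assignment.

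An *additive value function* is a sum of rational-valued functions of single properties, and an optimal subset is one of maximum value. GAI value functions, whose factors involve several properties, are treated in Section 4.3.

For a class $\mathcal A$ of templates, $\mathcal{POS}(\mathcal A)$ is the problem of finding an optimal subset, given $A\in\mathcal A$, a preference specification over $A$, and a pool. It is *fixed-parameter tractable* if it can be solved in time $f(A)$ times a fixed polynomial in the input size, for a computable $f$.

### 2.3 Basic Width

A *decomposition* of a finite set is a tree of maximum degree three whose leaves are the elements of the set. Each edge displays a bipartition. Given a symmetric set function, the width of a decomposition is the largest value on a displayed set. The *branch-width* of the function is the smallest width of a decomposition.

The *rank-width* of $A$ (Oum & Seymour, 2006) is the branch-width of its cut-rank function
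$$\rho(Y)=\operatorname{rk}A[R\cap Y,\,C\setminus Y]+\operatorname{rk}A[R\setminus Y,\,C\cap Y],\qquad Y\subseteq R\cup C.$$

**Definition 1.** The *basic width* $\beta(A)$ is the maximum rank-width of $A_J$ over linearly independent sets $J$ of columns. Both rank and independence are over $\mathbb Q$.

In the topic–region example, the types are the edges of a complete bipartite graph. Independent sets of types are forests, so $\beta(A)\le1$, although the rank-width of $A$ is unbounded. Adding $b$ arbitrary terms to any template increases basic width by at most $2b$.

**Theorem 1.** *Let $\mathcal A$ be a recursively enumerable class of templates whose entries are bounded by a constant. Let preferences be given by acyclic TCP-nets or by additive value functions.*

1. *If $\mathcal A$ has bounded basic width, then $\mathcal{POS}(\mathcal A)$ is fixed-parameter tractable.*
2. *Otherwise, $\mathcal{POS}(\mathcal A)$ is W[1]-hard when parameterized by the template size. This holds even if every property has the form $\langle a_r=v\rangle$ and the TCP-net has no edges.*

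Part 1 follows from Theorem 2, and part 2 from Theorems 3 and 4. In part 1 we cannot expect polynomial time, since the topic–region example contains the NP-hard general factor problem for bipartite graphs.

## 3. Finding an Optimal Subset

**Theorem 2.** *For an acyclic TCP-net or an additive value function over a template $A$, an optimal subset can be found in time $f(A)(n+1)^{3\beta(A)}$ times a polynomial in the input size, where $f$ is computable.*

*Proof.* We first maximize $\sum_r f_r(a_rx)$ over integer vectors $0\le x\le u$, where the functions $f_r$ may take the value $-\infty$.

For each minimal dependent set of columns, fix a nonzero integer vector in $\ker A$ supported on it. Let $g\ge1$ bound the entries of these vectors in absolute value. Consider the lexicographically largest optimal $x$. The set
$$J=\{c: g\le x_c\le u_c-g\}$$
is independent. Otherwise, one of our kernel vectors $z$ would make both $x+z$ and $x-z$ feasible and optimal. We therefore enumerate the independent sets $J$, and the at most $2g$ possible values of each coordinate outside $J$. The contribution of these coordinates is absorbed into the functions $f_r$.

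Find a decomposition of $A_J$ of width at most $\beta(A)$ by exhaustive search, and root it by subdividing an edge. A *state* of a node with leaf set $Y$ is a pair $(\alpha,\gamma)$ of integer vectors with entries in $[-\Delta n,\Delta n]$. They must lie in the column spaces of $A[R\setminus Y,J\cap Y]$ and $A[R\cap Y,J\setminus Y]$, respectively, and they represent the contributions leaving and entering $Y$. A state is determined by $\rho(Y)$ of its coordinates, so there are at most $(2\Delta n+1)^{\beta(A)}$ states.

For a node with children $Y_1,Y_2$, we require
$$\alpha=\alpha_1+\alpha_2\ \text{ outside }Y,\qquad \gamma_1=\gamma+\alpha_2\ \text{ on }Y_1,\qquad \gamma_2=\gamma+\alpha_1\ \text{ on }Y_2.$$
At a column leaf $c$, the vector $\alpha$ must be that column times an integer in $[0,u_c]$. At a row leaf $r$, we collect $f_r(\gamma)$. Every feasible $x$ yields a labeling of the tree by states that satisfies these requirements. Conversely, in such a labeling the vectors $\alpha$ are the true contributions of the chosen $x$, by upward induction, and so are the vectors $\gamma$, by downward induction. Dynamic programming over triples of states finds the best labeling.

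This handles additive value functions, and it decides whether a partial assignment to the properties is attainable. For a TCP-net, process the properties in the order of Section 2.2. Give each the best value that keeps the assignment attainable, using a linear extension of its conditional preference. Every licensed improvement is an improvement in the resulting lexicographic order, so the subset obtained is optimal. □

## 4. Complexity Analysis

### 4.1 Connectivity

A *code* is a subspace $W\subseteq\mathbb F^E$. Its connectivity function is
$$\lambda_W(Y)=\dim W-\dim(W\cap\mathbb F^Y)-\dim(W\cap\mathbb F^{E\setminus Y}).$$
If $W$ is the column space of a matrix, this is the dimension of the intersection of the spans of the rows in $Y$ and outside $Y$. We use the same function for a family of vectors. The cut-rank of $A$ is the connectivity of the code $G_A=\{(x,Ax)\}$.

To *fix* a coordinate is to require it to be zero and then drop it. To *free* a coordinate is simply to drop it. A *minor* results from a sequence of these operations. In the flow space of a graph, they correspond to deleting and contracting an edge. The cut space is the orthogonal complement of the flow space. We use the following known facts; see Oxley (2011) for the matroid theory.

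- **(F1)** The function $\lambda_W$ is symmetric and submodular, equals $\lambda_{W^\perp}$, and does not increase under taking minors.
- **(F2)** Call two codes *$t$-close* if their intersection has codimension at most $t$ in each. Their connectivity functions then differ by at most $2t$.
- **(F3)** *Tutte's linking theorem.* For disjoint $S,T$, put $\kappa(S,T)=\min\{\lambda_W(Y):S\subseteq Y\subseteq E\setminus T\}$. If $\kappa(S,T)\ge q$, there are $q$-element subsets $S'\subseteq S$ and $T'\subseteq T$, and a minor on $S'\cup T'$ of the form $\{(y,\Gamma y)\}$ with $\Gamma$ nonsingular.
- **(F4)** *The grid theorem* (Geelen, Gerards, & Whittle, 2007). For a prime $p$ and a planar graph $G$, every code over $\mathbb F_p$ of sufficiently large branch-width has both the flow space and the cut space of $G$ as minors, up to scaling coordinates. This formulation uses unique representability of graphic matroids.
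- **(F5)** *Isoperimetry.* For each $t$, if the edges of a square grid are two-colored with sufficiently many of each color, then $t$ disjoint bounded faces see both colors. Hence the partition has connectivity at least $t$ in the flow and cut spaces. In a square wall, likewise, $t$ pairwise nonadjacent vertices see both colors.
- **(F6)** For each $t$, a graph with a sufficiently large grid as an induced minor has an induced subgraph that is a subdivision of the $t\times t$ wall, or the line graph of one (Aboulker, Adler, Kim, Sintiari, & Trotignon, 2021).

Call a group of vectors *round* if, whenever it is split in two, one of the parts spans it. Vectors $v_1,\dots,v_s$ together with their pairwise differences form a round group. Indeed, they correspond to the edges of $K_{s+1}$, and a graph or its complement is connected.

**Lemma 1.** *If a family of vectors of branch-width $w$ is partitioned into round groups, it has a decomposition of width at most $5w+2$ whose leaves are the groups.*

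*Proof.* Take a decomposition of width $w$. For each group, direct every edge toward a side that spans the group, and assign the group to a sink. For every edge, the side containing this sink spans the group. Thus the partitions of groups displayed by the old edges have connectivity at most $w$.

Consider an internal node whose branches span $L_1,L_2,L_3$. A vector of a group assigned there lies in the sum of any two of these spaces. Write it as $l_1+l_2$ with $l_i\in L_i$. Then $l_1\in L_1\cap(L_2+L_3)$ and $l_2\in L_2\cap(L_1+L_3)$. So the groups assigned to this node together span a space of dimension at most $2w$. At a leaf, the dimension is at most one.

Hang the groups of each node from subdivision points next to that node, and remove the old leaves. Each new partition either isolates one group, or arises from an old one by moving groups assigned to a single node. Its connectivity is at most $w+2\max(2w,1)$. □

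Fix a prime $p$. Let $W_J\subseteq\mathbb F_p^R$ be the column space of $A_J$ modulo $p$, and let $\lambda_J$ be its connectivity. Any minor of $G_A$ whose coordinates are all rows is a minor of $W_J$, where $J$ is the set of freed columns.

**Definition 2.** A template is *$k$-narrow modulo $p$* if, for all $J\subseteq J'\subseteq C$ and all $X\subseteq R$ with $|X|\ge2$, some $Y\subseteq R$ satisfies
$$\lambda_J(Y)+\lambda_{J'}(Y)\le k,\qquad |X|/3\le|X\cap Y|\le2|X|/3.$$

We say that such a $Y$ *balances* $X$. The sets $J,J'$ are nested because a short supply of items can suppress the high digits of a count, but not its low digits alone.

### 4.2 W[1]-Hard Classes

**Theorem 3.** *Let $p$ be a prime, and let $\mathcal A$ be a recursively enumerable class that contains, for every $k$, a template that is not $k$-narrow modulo $p$. Then $\mathcal{POS}(\mathcal A)$ is W[1]-hard, under the restrictions in part 2 of Theorem 1.*

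*Proof.* We reduce from the problem of finding an $\ell$-clique, $\ell\ge3$, in a graph $G$ on $\{0,\dots,N-1\}$. Put $\sigma(v)=v+2Nv^2$. The number $\sigma(v)+\sigma(v')$ determines $v+v'$ and $v^2+v'^2$, and hence the pair $\{v,v'\}$.

Let $m=\binom\ell2$, and let $\Theta$ be the $m\times m$ matrix whose rows compute $y_i+y_j$ for $i<j\le\ell$. Then $G$ has an $\ell$-clique if and only if some $y$ satisfies
$$y_j\in\sigma(V(G)),\qquad(\Theta y)_i\in\{\sigma(v)+\sigma(v'):vv'\in E(G)\}\qquad\text{for all }i,j.\tag{1}$$

*Choosing the template.* For $J\subseteq J'$, associate with each row $r$ three linear forms on pairs $(x,x')\in\mathbb Q^J\times\mathbb Q^{J'}$, namely $a_rx$, $a_rx'$ and $a_rx-a_rx'$. These triples are round modulo $p$, and the connectivity of a union of triples is $\lambda_J+\lambda_{J'}$. Every decomposition has an edge balancing any given $X$. By Lemma 1 and the hypothesis, these families of forms have unbounded branch-width modulo $p$.

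Replacing $J$ and $J'$ by nested bases of $W_J$ and $W_{J'}$, we may assume that $J'$ is independent modulo $p$. The forms then have full rank modulo $p$. By (F4) and enumeration of $\mathcal A$, we find such a family whose matroid has as a minor the cycle matroid of the grid with horizontal lines $0,\dots,2m$ and vertical lines $0,\dots,m$. This takes time depending only on $\ell$. We may choose the contracted set $Z$ so that its union with any spanning tree of the grid is a basis.

*Simulating $\Theta$.* Let $s_j$ be the $j$th edge of horizontal line $0$, and let $q_{ij}$ be the $j$th edge of horizontal line $2i-1$. Let $t_i$ be the edge of vertical line $m$ between horizontal lines $2i-1$ and $2i$. Consider two bases:

- $\mathcal B_1$ consists of $Z$, all vertical edges, and $s_1,\dots,s_m$.
- $\mathcal B_2$ consists of $Z$, all horizontal edges, and the edges of vertical line $0$.

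Their determinants are nonzero modulo $p$. Hence they are also bases over $\mathbb Q$, and rational expansions in them reduce to the expansions modulo $p$.

Let $V_{ij,j'}$ be the rational coefficient of $s_{j'}$ in the expansion of $q_{ij}$ in $\mathcal B_1$. Let $U_{i',ij}$ be the coefficient of $q_{ij}$ in the expansion of $t_{i'}$ in $\mathcal B_2$. The fundamental cycles of the two trees show that, modulo $p$, the first is nonzero exactly when $j=j'$, and the second exactly when $i=i'$.

The linear map $z\mapsto U\operatorname{diag}(z)V$ on $\mathbb Q^{m\times m}$ is therefore diagonal and nonsingular modulo $p$. So it is nonsingular over $\mathbb Q$, and some rational $z$ satisfies $U\operatorname{diag}(z)V=\Theta$.

Impose the following equations on $\xi,\eta\in\mathbb Q^J\times\mathbb Q^{J'}$:
$$b(\xi)=0\ \ (b\in\mathcal B_1\setminus\{s_j\}_j),\qquad b(\eta)=0\ \ (b\in\mathcal B_2\setminus\{q_{ij}\}_{ij}),\qquad q_{ij}(\eta)=z_{ij}\,q_{ij}(\xi).$$
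They have exactly one solution for each value of $s(\xi)=(s_j(\xi))_j$, and it satisfies $t(\eta)=\Theta s(\xi)$. Let $d$ be a common denominator of this linear solution map. We further require each $s_j(\xi)/d$ and each $t_i(\eta)/d$ to lie in the corresponding list in (1).

Write $\xi=(x_2,x_0)$ and $\eta=(x_3,x_1)$, regarding $x_2,x_3$ as vectors on $J'$ that vanish outside $J$. Each requirement concerns only the quadruple $(a_rx_0,\dots,a_rx_3)$ of a single row $r$. A rational solution yields a clique. A clique yields an integer solution in which all entries of $x_i$ and $Ax_i$ are at most $h=O(N^3)$ in absolute value. Here and below, constants depend computably on $\ell$ alone.

*Packing four vectors into one.* Let $Q$ be a sufficiently large constant multiple of $h$. Let $K_r$ consist of the numbers $\sum_iQ^iy_i$, over the integer quadruples in $[-h,h]^4$ that meet the requirements of row $r$. Put $b_c=2hQ^3$ on $J$, $b_c=2hQ$ on $J'\setminus J$, and $b_c=0$ elsewhere. We ask for an integer vector $x$ with
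$$|x_c|\le b_c\ \text{ for all }c,\qquad a_rx\in K_r\ \text{ for all }r.\tag{2}$$
A clique gives the solution $x=\sum_iQ^ix_i$.

Conversely, let $x$ solve (2), and write $Ax=\sum_iQ^iy_i$ using the quadruples that define the lists. Let $x_i$ be the image of $y_i$ under a fixed rational left inverse of $A_{J'}$. Then
$$x=\sum_iQ^ix_i,\qquad\sum_iQ^i(Ax_i-y_i)=0.$$
All digits in these expansions are $O(h)$ and are multiples of $1/d'$ for a constant $d'$. By the choice of $Q$, an expansion whose highest nonzero digit is in position $i$ has absolute value at least $Q^i/(2d')$. Thus $Ax_i=y_i$ for each $i$. Since $Q^2/(2d')>2hQ$, the vectors $x_2,x_3$ vanish on $J'\setminus J$. We have a rational solution of the requirements, and hence a clique.

*The preferences.* Put $2b_c$ items of type $c$ in the pool, and shift $K_r$ by $a_rb$. For each value $v$ in the range of $a_r$ that is outside its list, introduce the property $\langle a_r=v\rangle$ and unconditionally prefer it to be false. In the additive case, give it value $-1$ when true and $0$ when false. The all-false assignment is preferred to every other. So an optimal subset attains it exactly when $G$ has an $\ell$-clique. There are $O(N^{12})$ items and properties. □

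To complete the proof of Theorem 1 we need the following result, which we prove in Section 5.

**Theorem 4.** *Let $p>8\Delta^2$ be a prime. For every $k$, the templates with entries in $[-\Delta,\Delta]$ that are $k$-narrow modulo $p$ have bounded basic width.*

### 4.3 TCP-nets vs. GAI Value Functions

The edges of a TCP-net play no role in Theorem 1. The factors of a GAI value function do matter. Equip a template with a family of *scopes*, which are sets of rows covering $R$. Each factor is given as a table, and must depend only on properties whose terms lie in one scope. Let $A^+$ be the matrix that lists, for each scope, its rows and their pairwise differences.

**Theorem 5.** *For a recursively enumerable class of templates with scopes and bounded entries, finding an optimal subset under GAI value functions is fixed-parameter tractable if $\beta(A^+)$ is bounded, and is W[1]-hard otherwise.*

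*Proof.* The rows of $A^+$ arising from one scope form a round group. The cut-rank of $A^+_J$ is the connectivity of its rows together with the unit vectors. For independent $J$, Lemma 1 thus gives a decomposition of width at most $5\beta(A^+)+2$ whose leaves are columns and scopes. The algorithm of Theorem 2 applies, evaluating all factors of a scope at its leaf.

For hardness, apply Theorem 1 to $A^+$. A penalty for $a_rx-a_{r'}x=v$ is a sum of polynomially many factors on pairs of properties $\langle a_r=w+v\rangle$ and $\langle a_{r'}=w\rangle$. □

## 5. The Structure of Narrow Templates

Suppose that Theorem 4 fails. Narrowness survives column deletion, so there is a sequence of $k$-narrow matrices with rationally independent columns and rank-width tending to infinity. Distinct entries remain distinct modulo $p$. A submatrix of rank $t$ modulo $p$ therefore has at most $p^t$ distinct rows, so the rank-width modulo $p$ also tends to infinity.

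Let $A$ be a member of this sequence. A quantity is *bounded* if it stays bounded along the sequence, and *large* if it tends to infinity. We work over $\mathbb F=\mathbb F_p$ unless stated otherwise. We shall repeatedly pass to a large subgrid that avoids a bounded number of vertices or lines.

We first represent a grid by combinations of rows. We then show that narrowness forces $A$ to follow the geometry of this grid, up to a perturbation of bounded rank. Finally, independence of the columns gives a contradiction.

### 5.1 A Grid with Terminals

By (F4), $G_A$ has the flow space of a large grid as a minor. Each edge of the grid is a row or a column of $A$.

Some large subgrid has only columns as edges. Otherwise, every subgrid of some bounded size contains a row, and we can route a large subdivided grid so that each of its paths contains a row. Deleting and contracting the other edges gives a large grid as a minor of some $W_J$. By (F5), this contradicts narrowness.

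Let $V$ be the vertex set of a large subgrid in the interior of the column-only subgrid, and let $E$ be the set of edges incident with $V$. Contract everything outside $V$ to one vertex $\infty$. Let $I$ be the set of freed columns and $H$ the set of fixed rows. Drop redundant rows from $H$, so that $A[H,I\cup E]$ has independent rows.

Take orthogonal complements. For each $\psi\in\mathbb F^V$, extended by $\psi(\infty)=0$, there is a unique $\omega(\psi)\in\mathbb F^H$ such that
$$\omega(\psi)A_I=0,\qquad\omega(\psi)A_E=\delta\psi.$$
Here $(\delta\psi)_{uv}$ is a fixed nonzero multiple of $\psi(u)-\psi(v)$. Every vector of $\mathbb F^H$ annihilating $A_I$ arises in this way. Consequently, for $E'\subseteq E$,
$$W_{I\cup E'}^\perp\cap\mathbb F^H=\{\omega(\psi):\psi\text{ is constant on each component of }(V\cup\{\infty\},E')\}.\tag{3}$$

Define $\mu_h\in\mathbb F^V$ by $\omega(\psi)_h=\langle\mu_h,\psi\rangle$. These vectors span $\mathbb F^V$, since $\omega$ is injective. When we pass to a subgrid, we move the edges not incident with it into $I$. This preserves (3) and restricts each $\mu_h$ to the subgrid.

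**Lemma 2.** *After passing to a large subgrid, there are a subspace $L\subseteq\mathbb F^V$ of bounded dimension and distinct rows $h_v\in H$, one for each $v\in V$, such that $\mu_{h_v}\in c_v\mathbf 1_v+L$ with $c_v\ne0$.*

*Proof.* Divide $V$ into an $s\times s$ array of large rectangular tiles, where $s$ is a constant sufficiently large in terms of $k$. A *request* consists of two adjacent tiles $i,j$ and two functions $\psi,\psi'$ from tiles to $\mathbb F$, with $\psi_i\ne\psi_j$ and $\psi'_i\ne\psi'_j$. Regard these functions as elements of $\mathbb F^V$. A row *meets* the request if it lies in the supports of both $\omega(\psi)$ and $\omega(\psi')$.

There are boundedly many requests. Give each one a large square window centered on the common boundary of its two tiles, well separated from the other windows and the other tiles. We try to meet the requests in turn, by moving the boundary inside each window.

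Consider the current window. Color its vertices by the values of $\mu_h$ for all rows $h$ chosen earlier. Call a color *spread* if it has $4p$ vertices, no two on a common grid line. By König's theorem, the other colors are covered by boundedly many lines. Choose a large subgrid $V'$ of the window that avoids them. For each $h\in H$ and each spread color, choose a *default value* taken by $\mu_h$ on four vertices of that color, no two on a common line.

Suppose first that each $\mu_h$ differs from its default at no more than one vertex of $V'$. Let $L$ be the space of functions on $V'$ that depend only on color. The restrictions of the $\mu_h$ span $\mathbb F^{V'}$, so all but $\dim L$ vertices are the exceptional vertex of some row. Passing to a subgrid that avoids the remaining vertices proves the lemma.

Otherwise, some $\mu_h$ differs from its default at two vertices $u,v\in V'$. By symmetry, suppose that they lie on distinct vertical lines. Choose $u',v'$ with the same respective colors as $u,v$, and with default values, so that all four vertices lie on distinct vertical lines.

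Assign the line segment just above the window to tile $i$, and the segment just below it to tile $j$. Each vertical line of the window can now be divided between the two tiles at any height, and both tiles remain connected. In particular, we can arrange that each of the four vertices can be put in either tile, with all other vertices unchanged. Put one vertex from each of the pairs $\{u,u'\}$ and $\{v,v'\}$ in each tile.

Exchanging the vertices of a pair does not affect the earlier rows. The two exchanges, separately or together, change $\langle\mu_h,\psi\rangle$ by $\psi_i-\psi_j$ times one of $0,a,b,a+b$, where $a,b\ne0$. The same multipliers apply to $\psi'$. At least three of them are distinct, since $p$ is odd. So one choice makes both inner products nonzero.

If the second case occurs in every window, we first choose all the rows and all the quadruples of vertices. These choices do not depend on the boundaries. Next, we route all the boundaries through the chosen vertices. Finally, we decide the exchanges in the order of the requests. Every request is then met.

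Apply (3) with $E'$ the set of edges inside tiles. The resulting code has dimension $s^2$. Let $X$ be a set of $s^2$ coordinates that determine its vectors, and let $Y$ balance $X$ with connectivity at most $k$. Let $U$ and $U'$ be the spaces of tile functions $\psi$ for which $\omega(\psi)$ is supported inside and outside $Y$, respectively. Then
$$\dim U+\dim U'\ge s^2-k,\qquad\dim U,\ \dim U'\le2s^2/3.$$

Color an edge of the $s\times s$ grid of tiles red if some member of $U$ differs at its ends, and blue otherwise. As every request is met, members of $U'$ agree at the ends of every red edge. So the cuts given by $U$ are supported on red edges, and those given by $U'$ on blue edges. Together they have codimension at most $k$ in the cut space. The coloring thus has connectivity at most $k$, while each color has at least $s^2/3-k-1$ edges. This contradicts (F5). □

We call $h_v$ the *terminal* of $v$. Note that
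$$\omega(\psi)_{h_v}=c_v\psi(v)\qquad\text{for all }\psi\in L^\perp.\tag{4}$$

### 5.2 Separating Distant Terminals

Put $k'=k+2\dim L$ and $m=3k'+1$. Choose a bounded $w$ that is sufficiently large in terms of $m$, and put $M=10w$.

Take a rectangular subgrid with at least one edge and at most $M-w$ vertices per side. Its translates by multiples of $M$ in both directions, omitting those within distance $w$ of the boundary, form a *system* $\Sigma$ of *blocks*. There are boundedly many systems. Let $E(\Sigma)$ be the set of edges inside blocks, and put $A_\Sigma=A_{I\cup E(\Sigma)}$.

Suppose that the blocks are labeled by $1,\dots,2m$. Then $V$ can be partitioned into $2m$ connected sets, the $i$th of which contains all blocks labeled $i$. To see this, run $2m$ parallel paths along the first line of blocks, turn in the margin, return along the next line, and so on. At a block labeled $i$, the $i$th path passes through the block, the earlier paths pass on one side, and the later paths on the other. The gaps of width $w$ leave room for this. Add each block to its path, and attach the remaining vertices greedily.

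**Lemma 3.** *Choose one terminal from each block of a system $\Sigma$. For disjoint sets $S,T$ of chosen terminals, $\kappa(S,T)$ in $G_{A_\Sigma}$ is less than $m^2(k+1)$.*

*Proof.* Otherwise, by (F3), we may assume that $|S|=|T|=m^2(k+1)$ and that some $W_J$, with $J\subseteq I\cup E(\Sigma)$, has a minor $\{(y,\Gamma y)\}$ on $S\cup T$ with $\Gamma$ nonsingular.

Partition $S$ into sets $S_{ij}$ of size $k+1$, for $1\le i,j\le m$. By Laplace expansion, there is a partition of $T$ into sets $T_{ij}$ such that every $\Gamma[T_{ij},S_{ij}]$ is nonsingular. Form the $2m$ groups
$$S_i=\bigcup_jS_{ij},\qquad T_j=\bigcup_iT_{ij}.$$

Partition $V$ into $2m$ connected sets as above, one for each group, keeping every block whole. Let $J'$ consist of $I$ and the edges inside these sets, so that $J\subseteq J'$. By (3) and (4), $W_{J'}^\perp$ has a minor on $S\cup T$ that is $(\dim L)$-close to the span of $2m$ vectors whose supports are the groups.

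Let $Y$ balance $S\cup T$ with $\lambda_J(Y)+\lambda_{J'}(Y)\le k$. By (F2), it splits at most $k'$ groups. Unsplit groups $S_i$ and $T_j$ lie on the same side of $Y$, because $\operatorname{rk}\Gamma[T_j,S_i]>k$. There are unsplit groups of both kinds, so all unsplit groups lie on one side. They contain more than five sixths of $S\cup T$, a contradiction. □

The *graph* of a matrix is the bipartite graph that joins a row to a column when their entry is nonzero. The next lemma turns bounded connectivity into actual disconnection.

**Lemma 4.** *There is an integer matrix $P$ of bounded rational rank, with entries in $[-\Delta,\Delta]$, such that $B=A-P$ has the following property. For every system $\Sigma$, all but boundedly many of its chosen terminals lie in pairwise distinct components of the graph of $B_\Sigma$.*

*Proof.* Consider first one system, with chosen terminals $X$. We partition the rows and columns of $A_\Sigma$ into *cells*, and also into boundedly many *classes*. All but boundedly many terminals will lie in distinct cells, and an entry between different cells will depend only on the classes of its row and column.

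Choose disjoint $S,T\subseteq X$ maximizing $t=\kappa(S,T)$. By Lemma 3, $t$ is bounded, and by (F3) we may take $|S|=|T|=t$. Call a set *tight* if it contains $S$, avoids $T$, and has cut-rank $t$. By submodularity, tight sets are closed under union and intersection.

For each $x\in X\setminus(S\cup T)$, maximality of $t$ gives a tight set $Y_x$ with $Y_x\cap X=S\cup\{x\}$. The set $Y_0=\bigcup_{x\ne x'}(Y_x\cap Y_{x'})$ is tight. The *petals* $Y_x\setminus Y_0$ are disjoint, and each contains its own terminal $x$.

Choose largest nonsingular submatrices $A[R_1,C_1]$ and $A[R_2,C_2]$ in the two blocks that define the cut-rank of $Y_0$, where $R_1,C_2\subseteq Y_0$. Discard the at most $t$ petals meeting $C_1\cup R_2$. The cells are $Y_0$, the remaining petals, and the set $Y_\infty$ of all other elements.

Any union $Y$ of $Y_0$ and remaining petals is tight. The two submatrices therefore remain largest nonsingular submatrices in the blocks for $Y$. For $r\in Y$ and $c\notin Y$, it follows that
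$$A_{rc}=A[r,C_1]\,A[R_1,C_1]^{-1}A[R_1,c].$$
For $r\notin Y$ and $c\in Y$, the same formula holds with subscript $2$.

If $r,c$ lie in different cells, the first formula applies when $r\notin Y_\infty$ and $c\notin Y_0$, and the second applies otherwise. Define the class of an element by its entries against $R_1,R_2,C_1,C_2$, and by whether it lies in $Y_0$, in $Y_\infty$, or in a petal. These classes have the required property.

Now take the common refinement of the classes of all systems, also recording which matrices $A_\Sigma$ contain each column. Let $F$ be the integer submatrix given by one row class and one column class. Let $G_a$ be the graph of its entries different from $a$. Call a position *separable* if its row and column lie in different components of some $G_a$. For any system, the entries of $F$ between different cells share one value, so their positions are separable.

It remains to find a matrix of rank at most two that agrees with $F$ at all separable positions, and whose entries are zeros or entries of $F$. There are three cases.

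1. *At most one $G_a$ is disconnected.* A constant matrix suffices.
2. *At least two are disconnected, and $F$ has a constant row.* If this row has value $a$, it joins all columns in $G_b$ for each $b\ne a$. The positions separated by such a $G_b$ therefore lie in rows of constant value $b$. Some such row exists, so the same argument applies to $G_a$. Keep the constant rows of $F$ and replace the others by zero. A constant column is handled symmetrically.
3. *Two graphs $G_a,G_b$ are disconnected, and $F$ has no constant row or column.* Split each graph into two nonempty parts with no edges between them. Each part contains both rows and columns, and the two splits label every row and column by a corner of $\{0,1\}^2$. A row and a column cannot have opposite labels, since their entry would equal both $a$ and $b$. Thus the row labels and the opposites of the column labels are disjoint sets, neither contained in a side of the square. They must be the two diagonals. Every entry is then determined by the labels, so $F$ itself has rank at most two.

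Assembling these matrices gives $P$. □

The *column graph* of $B$ joins two columns when some row is nonzero in both.

**Lemma 5.** *The column graph of $B$ has a large grid as an induced minor.*

*Proof.* Fix a system $\Sigma$. The *cone* over a block is obtained by adding an apex and joining it to each vertex $v$ by an edge named $h_v$. The code $G_{A_\Sigma}^\perp$ has a minor consisting of the vectors $(-\delta\psi,\omega(\psi))$, restricted to the edges and terminals of the blocks. By (4), up to scaling, this minor is $(\dim L)$-close to the direct sum of the cut spaces of the cones.

A union of components of the graph of $B_\Sigma$ has cut-rank at most $2\operatorname{rk}P$ in $A_\Sigma$. Each cone is 2-connected, so by (F1) and (F2) such a union splits boundedly many cones. A random union of components splits any cone that meets two components with probability at least $1/2$. Hence all but boundedly many cones lie within a single component.

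Call a block *good* if its cone lies in a component that contains no edge of another block. By Lemma 4, and since blocks have bounded size, all but boundedly many blocks are good. From now on, we consider only a large subgrid that is far from the boundary and from every block, in any system, that is not good.

For an edge $e$, take the system in which $e$ alone is a block. Let $C_e\subseteq I\cup\{e\}$ be the set of columns in its component. This set is connected in the column graph, and it has two further properties.

- If $e$ and $f$ share a vertex $v$, then $C_e\cup C_f$ is connected, because both components contain $h_v$.
- If $e$ and $f$ are at distance greater than $2M$, then $C_e$ and $C_f$ are disjoint and nonadjacent. Indeed, since $M>4w$, some system of squares of side $M-w$ contains $e$ and $f$ inside blocks, which must be distinct. The sets $C_e$ and $C_f$ lie in the components of these two good blocks.

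Now draw a large coarse grid whose spacing is a sufficiently large constant multiple of $M$. For each coarse vertex $x$, let $D_x$ be the union of the $C_e$ over the nearest thirds of its incident coarse edges. For each coarse edge $xy$, let $D_{xy}$ be the union over its middle third.

All these sets are connected. The only pairs that meet or are adjacent are $D_{xy}$ with $D_x$, and $D_{xy}$ with $D_y$. Replace $D_{xy}$ by the interior of a shortest path from $D_x$ to $D_y$ within $D_x\cup D_{xy}\cup D_y$. The resulting sets form an induced minor model of a subdivided grid. □

### 5.3 Using Independence

*Proof of Theorem 4.* By Lemma 5 and (F6), the column graph of $B$ has an induced subgraph that is a large subdivided wall $G$, or the line graph of one. In either case we find a large wall $\Omega$ and a set $J$ of columns with the following structure.

- The set $J$ is a disjoint union of induced paths $\Pi_f$ in the column graph, one for each edge $f$ of $\Omega$.
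- At each vertex of $\Omega$, the end columns of the incident paths induce a connected graph. There are no other adjacencies between different paths.
- Each consecutive pair of columns on a path has a chosen *link row*, whose support in $J$ is exactly that pair.
- Each path has a *reader*: a row whose restriction to $J$ is supported on the path and is not spanned modulo $p$ by its link rows.

Suppose first that the columns are the vertices of $G$. As $G$ has no triangle, each row meets at most two of them. Choose an induced subdivision of $\Omega$ in $G$ in which each subdivided edge has an interior vertex of degree three in $G$. Assign each vertex of $\Omega$ to one of its incident paths. The row joining such an interior vertex to its omitted neighbor has only one nonzero entry in $J$, so it is a reader.

Suppose next that the columns are the edges of $G$. On these columns, each row is supported within the star of one vertex. The columns of $A$ are rationally independent, so every subwall $G'$ satisfies
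$$\operatorname{rk}_{\mathbb Q}B_{E(G')}\ge|E(G')|-\operatorname{rk}_{\mathbb Q}P.$$
The right side exceeds $|V(G')|$ once $G'$ has more than a bounded number of faces. Every such subwall therefore has a vertex at which the rows have rational rank at least two. That is, two rows and two edges at this vertex give a nonzero $2\times2$ determinant. Its absolute value is at most $2(2\Delta)^2<p$, so it is nonzero modulo $p$.

Choose such pairs of edges in a widely spaced array of subwalls. Route a subdivision of $\Omega$ in $G$ so that each subdivided edge passes through one pair. One of the two rows belonging to the pair is not proportional to its link row, and so is a reader.

In both cases, consider the column space of $B_J$, and fix all link rows. The variables on $\Pi_f$ become nonzero multiples of a single variable $z_f$, and so does the reader of $\Pi_f$. At each vertex of $\Omega$, the rows joining the incident paths become forms in the corresponding variables, and the supports of these forms connect those variables.

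Let $Y$ be any set of rows that balances the readers. By (F5), there is a large set of pairwise nonadjacent vertices of $\Omega$ whose incident readers lie on both sides of $Y$. At each such vertex, some joining form involves variables from both sides. Subtracting multiples of the readers on its own side leaves a nonzero form that is spanned by each side.

The forms obtained at different vertices use disjoint variables. So the connectivity of $Y$ in the column space of $B_J$ is large. This space is $(\operatorname{rk}P)$-close to $W_J$, and therefore $\lambda_J(Y)$ is large too. This contradicts narrowness. □

## 6. Related Work

Binshtok et al. (2009) analyzed subset selection in terms of the number of attributes, their domain sizes and the size of formulas. The closest algorithmic work is that of Gutin et al. (2012) on general factors, which covers the two-attribute case by reducing it to forests. The first step of Theorem 2 extends their cycle-canceling argument from graphs to matrices. Bredereck, Faliszewski, Igarashi, Lackner, and Skowron (2018) proved W[1]-hardness in the number of labels for committee selection with arbitrary lists of permitted counts. Theorem 1 determines which restrictions on the overlap of the labels remove this hardness.

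The dynamic program follows Cunningham and Geelen (2007). Related algorithms use signed clique-width (Eiben, Ganian, Knop, & Ordyniak, 2018), projection-width (Del Pia, 2025), and treewidth after merging equivalent variables (Cohen, Jeavons, Thorstensen, & Živný, 2013). Fomin, Panolan, Ramanujan, and Saurabh (2018) gave conditional lower bounds in terms of branch-width and path-width, for matrices constructed by their reductions.

Classifications that cover every recursively enumerable class go back to Grohe (2007) for constraints of bounded arity, and to Marx (2013) for tables of unbounded arity. In those settings a reduction may restrict each variable to an arbitrary domain. Here it may only restrict a variable to an interval, and the boundary of tractability is different.

Several steps of the hardness proof adapt known ideas. The overall plan of Section 5 resembles the flat wall theorem of Robertson and Seymour (1995). The routing of parallel paths follows Pach and Wenger (2001). The second half of Lemma 4 is a version of the method for combining flips due to Bonnet et al. (2025). Prescribing a product $U\operatorname{diag}(z)V$ through its diagonal factor is familiar from relay networks (Rankov & Wittneben, 2007). Sidon sets and digit packing are standard in parameterized reductions.

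## 7. Conclusion

Assuming FPT ≠ W[1], basic width determines which recursively enumerable families of counts with bounded coefficients admit fixed-parameter subset selection. The boundary is the same for acyclic TCP-nets and additive value functions. For GAI value functions, it is obtained by adding the differences of terms that share a scope.

Two questions remain. First, our argument gives no useful lower bound on the exponent as a function of basic width, and it would be interesting to know whether the linear dependence in Theorem 2 is necessary. Second, the passage between rational and modular rank needs bounded coefficients. We do not know whether the classification extends to aggregates with arbitrarily large weights.
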